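\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{Systematic Scan in Any Order:\\ The Chromatic Number Bounds the Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Gibbs sampler that scans $n$ variables in a fixed order can be $n^2$ times slower than one that updates them at random. We show that a large slowdown requires a large \emph{chromatic number}. Consider any graphical model with bounded alphabet on a $k$-colourable graph. From a warm start, \emph{every} scan order converges within $k^2$ times the number of random updates, up to a factor polylogarithmic in $n$, the running time and the accuracy. Nothing is assumed about degrees, weights, the arity of the factors or hard constraints. The factor $k^2$ is tight, and some logarithmic factor is necessary. In particular, a Restricted or Deep Boltzmann Machine that mixes in polynomial time has no bad scan order from a warm start.
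\end{abstract}

\maketitle

\section{Introduction}

The Gibbs sampler draws from a distribution $\pi$ on $n$ variables by resampling one variable at a time from its conditional law. It is the standard inference routine for Deep Boltzmann Machines \citep{SH09} and many other graphical models.

To run it, one must decide which variable comes next. Analyses usually assume (1) \emph{random updates}, where each step picks a uniformly random variable. Implementations usually use (2) a \emph{systematic scan}, where each \emph{epoch} visits all variables in an order dictated by the memory layout or the hardware. Call the ratio between the numbers of variable updates that the two samplers need the \emph{slowdown} of the scan. It has long been expected that the slowdown is small for important classes of models \citep{Dia13}. The question is \emph{which structural property of a model guarantees that no scan order is much slower than random updates.}

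Some property is needed, since the slowdown can be of order $n^2$ \citep{RR16,GM24}. Bounded degree suffices \citep{AAV16,BR26}, but the layered models of machine learning are dense. For bipartite distributions, \citet{GKZ18} proved that one particular order, the layerwise scan, has slowdown at most $n$, and they gave a slowly mixing example that attains this bound. Their experiments showed no such slowdown on rapidly mixing instances. They asked for finer comparisons and for results beyond the bipartite case, to which their argument is confined.

\subsection{Main results.}
Call $\pi$ \emph{$k$-partite} if its variables can be split into $k$ classes so that the variables of each class are mutually independent given all the other classes. Every Markov random field on a $k$-colourable graph is $k$-partite. A starting distribution is \emph{warm} if its density with respect to $\pi$ is bounded.

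\begin{theorem}[{\bf Main Theorem}]\label{thm:main}
Let $\pi$ be a $k$-partite distribution on $n$ variables with $q$ values each. Suppose that random updates reach accuracy $\eps$ from warm starts in $n\tau$ steps, where $\tau\ge1$. Then every systematic scan reaches accuracy $2\eps$ from warm starts in
\[
O\big(q^2k^2\,\tau\,\log^9(nq\tau/\eps)\big)
\]
epochs. Conversely, if some scan reaches accuracy $\eps$ in $t$ epochs, then random updates reach accuracy $2\eps$ in $O(nt\log(1/\eps))$ steps.
\end{theorem}

The converse is an easy consequence of a known inequality, and the content of the theorem is its first part. For constant $k$ and $q$, and in the polynomial-time regime, all $n!$ scan orders and random updates are equivalent up to polylogarithmic factors. The theorem does not require a spectral gap. It concerns warm starts, and we make no claim about worst-case starts.

Our contributions are as follows.
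\begin{enumerate}
\item In Section~\ref{sec:scan} we prove Theorem~\ref{thm:main}. The main observation is that a multipartite distribution limits its own interactions. However large the weights are, at a \emph{typical} configuration the couplings between the variables that are free to move have small operator norm. It follows that the updates of any two disjoint sets of variables almost commute. We then compare a scan with random updates by repeatedly cutting it in half.
\item In Section~\ref{sec:tight} we check, on two known examples, that $k^2$ is the right dependence on $k$ and that the logarithms cannot all be removed.
\item In Section~\ref{sec:ML} we apply the theorem to Markov random fields and Boltzmann machines.
\end{enumerate}

\section{Related Work}

\citet{RR16} and \citet{HDMR16} showed that scan order can change the mixing time by polynomial factors. Improving on \citet{CLM25}, \citet{GM24} proved that the slowdown in relaxation time is always $O(n^2)$, which is tight. \citet{Kwon26} gives sharp bounds in both directions. If the interaction graph has maximum degree $\Delta$, then the slowdown is $O(\Delta^2)$ for every order. This is the detectability lemma of \citet{AALV09} in the form given by \citet{AAV16}. \citet{BR26} prove it for Gibbs samplers, together with a version for entropy. The bound $n$ of \citet{GKZ18} does not depend on the degree, but it applies only to two classes scanned one after the other. These results bound the relaxation time itself. We restrict to warm starts and pay logarithms and a factor $q^2$. In return, $n$ and $\Delta$ are replaced by the chromatic number, which is at most $\Delta+1$ and can be $2$ when $\Delta$ is linear in $n$.

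Other results that allow large degrees restrict the interactions. They assume Dobrushin-type conditions \citep{DGJ08,Tosh16}, positive weights \citep{FGY26}, or, for block updates, spectral independence and bounded marginals \citep{GP26}.

Several tools in our proof are borrowed. Inequalities with an additive error for bounded functions are the weak Poincar\'e inequalities of \citet{RW01}. They were used to compare Markov chains by \citet{ALPW22}, and for two-component scans by \citet{GRW26}. The symmetrization over squares in Lemma~\ref{lem:boolean} is the discrete Bochner method of \citet{BCDP06}. Passing from indicator vectors to an operator norm through level sets is standard; see \citet{BL06}. In numerical linear algebra, a dyadic splitting compares successive and simultaneous subspace corrections up to logarithms \citep{GO95}. That comparison also pays for the norm of the sum of the projections, which can be of order $n$ here. Section~\ref{sec:halving} pays only for commutators.

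\section{Preliminaries on Markov Chains}

Let $V$ be a set of $n\ge2$ variables with values in a set $S$ of size $q\ge 2$. Let $\pi$ be a distribution on $S^V$ with support $\Omega$. For functions on $\Omega$, write $\inner{f,g}=\sum_\sigma\pi(\sigma)f(\sigma)g(\sigma)$, $\norm f=\inner{f,f}^{1/2}$ and $\norm f_\infty=\max_\Omega\abs f$. Adjoints and the order $\preceq$ refer to this inner product. The letter $C$ denotes an absolute constant that may change from line to line.

Let $T_x$ be the transition matrix that resamples the variable $x$. It is the conditional expectation given the other variables, so it is an orthogonal projection. Put $H=\sum_{x\in V}(I-T_x)$. The lazy random-update sampler and the systematic scan in the order $x_1,\dots,x_n$ are
\[
P_{RU}=I-\frac{H}{2n}\qquad\text{and}\qquad P_{SS}=T_{x_1}T_{x_2}\cdots T_{x_n}.
\]
The adjoint $P_{SS}^*$ is the scan in the reverse order. We assume that $P_{RU}$ is ergodic.

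A distribution $\nu$ is \emph{$W$-warm} if $\nu\le W\pi$. If $f=\nu/\pi-1$, then $\nu P^t/\pi-1=(P^*)^tf$. As $\nu$ ranges over the $2$-warm distributions, $f$ ranges over
\[
\mathcal F=\{f:\inner{f,1}=0,\ \norm f_\infty\le1\}.
\]
Every $T_x$ maps $\mathcal F$ into itself. The \emph{warm mixing time} is
\[
T_{warm}(P,\eps):=\min\{t\ge1:\ \norm{(P^*)^tf}\le\eps\text{ for all }f\in\mathcal F\}.
\]
By scaling, after $T_{warm}(P,2\eps/W)$ steps every $W$-warm start is within $\eps$ of $\pi$ in total variation. As in \citet{GKZ18}, the \emph{relaxation time} is $T_{rel}(P)=1/(1-\norm{P}_0)$, where $\norm P_0$ is the operator norm on functions of mean zero. Clearly
\begin{equation}\label{eq:warm-rel}
T_{warm}(P,\eps)\le\lceil T_{rel}(P)\log(1/\eps)\rceil .
\end{equation}

\subsection{Energies and Projections}

For a self-adjoint operator $A\succeq0$, define
\[
\abs f_A^2=\inner{f,Af},\qquad
\K_A(f)=\min_g\big\{\norm{f-g}^2+\abs g_A^2\big\},\qquad
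N_A(f)^2=\norm f^2-\norm{e^{-A}f}^2 .
\]
Up to constants, $\K_H(f)$ is the amount by which $n$ random updates reduce $\norm f^2$.

\begin{lemma}\label{lem:energy}
Let $0\preceq A\preceq A'$ and $0<t\le1$.
\begin{enumerate}
\item $\K_A\le\K_{A'}$ and $t\K_A\le\K_{tA}$.
\item $\K_A\le N_A^2\le2\K_A$. Hence $N_A\le\sqrt2\,N_{A'}$.
\item $N_A$ is a seminorm and $N_A(f)\le\norm f$.
\item Each of $N_A(e^{-tA}f)$, $\norm{f-e^{-tA}f}$ and $\sqrt t\,\abs{e^{-tA}f}_A$ is at most $N_A(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity in $A$ is clear from the definition. The minimum is attained at $g=(I+A)^{-1}f$, so $\K_A(f)=\inner{f,A(I+A)^{-1}f}$. Also $N_A(f)^2=\inner{f,(I-e^{-2A})f}$. The rest follows by diagonalizing $A$. Indeed, for $\lambda\ge0$ we have $\frac{\lambda}{1+\lambda}\le1-e^{-2\lambda}\le\frac{2\lambda}{1+\lambda}$, and both $(1-e^{-t\lambda})^2$ and $t\lambda e^{-2t\lambda}$ are at most $1-e^{-2\lambda}$.
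\end{proof}

The next inequality is familiar from quantum union bounds \citep{Gao15}.

\begin{lemma}\label{lem:union}
For orthogonal projections $\Pi_1,\dots,\Pi_m$, we have $\norm{g-\Pi_m\cdots\Pi_1g}^2\le\sum_i\norm{g-\Pi_ig}^2$.
\end{lemma}
\begin{proof}
For any $u$, the decomposition $g-\Pi_iu=(g-\Pi_ig)+\Pi_i(g-u)$ is orthogonal. So $\norm{g-\Pi_iu}^2\le\norm{g-\Pi_ig}^2+\norm{g-u}^2$. Now induct on $m$.
\end{proof}

\section{Arbitrary Scan Orders}\label{sec:scan}

\begin{definition}
The distribution $\pi$ is \emph{$k$-partite} if $V$ can be partitioned into $k\le n$ classes $V_1,\dots,V_k$ such that, for each $a$, the variables in $V_a$ are mutually independent given any feasible assignment of $V\setminus V_a$. It is \emph{bipartite} if $k=2$.
\end{definition}

Here is the formal statement of the main theorem.

{\renewcommand{\thetheorem}{\ref{thm:main}}
\begin{theorem}
Let $\pi$ be $k$-partite, let $P_{SS}$ be any systematic scan, and let $0<\eps<1/2$. Put $\tau=\lceil T_{warm}(P_{RU},\eps)/n\rceil$. Then
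\begin{align}
T_{warm}(P_{SS},2\eps)&\le Cq^2k^2\,\tau\,\log^9(nq\tau/\eps),\label{eq:main}\\
T_{warm}(P_{RU},2\eps)&\le Cn\,T_{warm}(P_{SS},\eps)\log(1/\eps).\label{eq:converse}
\end{align}
\end{theorem}
\addtocounter{theorem}{-1}}

We deduce \eqref{eq:main} from a statement about a single epoch. On every bounded function, one epoch of any scan makes nearly as much progress as $n$ random updates.

\begin{theorem}\label{thm:epoch}
Let $\pi$ be $k$-partite, let $P_{SS}$ be any systematic scan, and let $0<\delta<1$. For every $f$ with $\norm f_\infty\le1$,
\[
\K_H(f)\le Cq^2k^2\log^8(nq/\delta)\,\big(\norm f^2-\norm{P_{SS}f}^2\big)+\delta .
\]
\end{theorem}

The proof occupies the next three subsections. Throughout, $L\ge4\log n$ is a parameter and $\psi(t)=\min\{1,t^2\}$, with $\psi(\pm\infty)=1$.

\subsection{Typical Configurations}\label{sec:typical}

In this subsection $\pi$ is a bipartite distribution on at most $n$ \emph{Boolean} variables, with classes $V_1$ and $V_2$. We use $i$ for variables in $V_1$ and $j$ for variables in $V_2$. Let $\sigma^D$ be $\sigma$ with the variables in $D$ flipped. For $\sigma\in\Omega$ and a variable $v$, put
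\[
r_v=\frac{\pi(\sigma^v)}{\pi(\sigma)},\qquad c_v=\frac{r_v}{1+r_v}.
\]
Thus $c_v$ is the probability that an update flips $v$. When $c_i,c_j>0$, define the coupling
\[
w_{ij}=\log\frac{\pi(\sigma)\pi(\sigma^{ij})}{\pi(\sigma^i)\pi(\sigma^j)}\in[-\infty,\infty).
\]
Call $v$ \emph{free} if $c_v\ge e^{-L}$, and let $F_1\subseteq V_1$ and $F_2\subseteq V_2$ be the sets of free variables. All these objects depend on $\sigma$. The conditional independence of $V_2$, used at $\sigma$ and at $\sigma^i$, shows that for $D\subseteq F_2$ and $i\in F_1$,
\begin{equation}\label{eq:additive}
\pi(\sigma^D)=\pi(\sigma)\prod_{j\in D}r_j\ge e^{-L\abs D}\pi(\sigma),\qquad
r_i(\sigma^D)=r_i(\sigma)\exp\Big(\sum_{j\in D}w_{ij}\Big).
\end{equation}

Let $\kappa=400L$. Call $\sigma$ \emph{typical} if
\begin{equation}\label{eq:typical}
\sum_{i\in F_1}c_i\,\psi\Big(\sum_{j\in D}w_{ij}\Big)\le\kappa\abs D\qquad\text{for all }D\subseteq F_2,
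\end{equation}
and the same holds with the two classes exchanged. If \eqref{eq:typical} fails, then flipping $D$ changes the conditional law of $V_1$ a great deal, and yet the current values on $V_1$ are plausible under both laws. This is unlikely.

\begin{lemma}\label{lem:typical}
The configurations that are not typical have total probability at most $2e^{-L}$.
\end{lemma}
\begin{proof}
Let $\mu,\mu'$ be distributions on $\{0,1\}$, where $\mu$ has full support, and let $w\in[-\infty,\infty]$ be the log-odds of $\mu'$ minus the log-odds of $\mu$. We first show that
\begin{equation}\label{eq:two-point}
\sum_{s\in\{0,1\}}\sqrt{\mu(s)\mu'(s)}\,\exp\Big(\frac{(1-\mu(s))\psi(w)}{200}\Big)\le1 .
\end{equation}
By symmetry and continuity we may assume that $p=\mu(1)\le1/2$ and that $w$ is finite. Put $p'=\mu'(1)$ and $\gamma=1-\sum_s\sqrt{\mu(s)\mu'(s)}=\frac12\sum_s(\sqrt{\mu(s)}-\sqrt{\mu'(s)})^2$. Then
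\[
2\gamma\ge1-(1-\gamma)^2=\frac{p(1-p)(e^{w/2}-1)^2}{1-p+pe^w}\ge\frac p2\big(1-e^{-\abs w/2}\big)^2\ge\frac{p\,\psi(w)}{13}.
\]
Also $\sqrt{pp'}=p+\sqrt p(\sqrt{p'}-\sqrt p)\le\frac32p+\gamma$. Since $e^x\le1+2x$ on $[0,1]$, the left side of \eqref{eq:two-point} is at most
\[
1-\gamma+\frac{\psi(w)}{100}\big(\sqrt{pp'}+p\big)\le1-\gamma+\frac{65\gamma+\gamma}{100}\le1 .
\]

Now fix a nonempty $D\subseteq V_2$. Write $\sigma_2$ for the restriction of $\sigma$ to $V_2$ and $\pi_2$ for its law. When $\sigma,\sigma^D\in\Omega$, let $\mu_i$ and $\mu_i'$ be the conditional laws of $i$ given $\sigma_2$ and given $\sigma_2^D$, and let $w_i$ be the difference of their log-odds. Put $\Psi(\sigma)=\sum_i(1-\mu_i(\sigma(i)))\psi(w_i)$, summed over those $i$ for which $\mu_i$ has full support. Both conditional laws of $V_1$ are products. Applying \eqref{eq:two-point} to these $i$, and $\sum_s\sqrt{\mu_i(s)\mu_i'(s)}\le1$ to the others, gives
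\[
\sum_\sigma\sqrt{\pi(\sigma)\pi(\sigma^D)}\,e^{\Psi(\sigma)/200}\le\sum_{\sigma_2}\sqrt{\pi_2(\sigma_2)\pi_2(\sigma_2^D)}\le1 .
\]
Suppose that $D\subseteq F_2$ and that $D$ violates \eqref{eq:typical} at $\sigma$. By \eqref{eq:additive}, $\Psi(\sigma)>400L\abs D$, and the term of $\sigma$ above is at least $\pi(\sigma)e^{3L\abs D/2}$. So such $\sigma$ have total probability at most $e^{-3L\abs D/2}$. The sum over all nonempty $D$ is at most $(1+e^{-3L/2})^n-1\le2ne^{-3L/2}\le e^{-L}$. The other class is symmetric.
\end{proof}

We next turn \eqref{eq:typical} into a bound on operator norms. Let $\bar w_{ij}=w_{ij}$ if $\abs{w_{ij}}\le1$, and $\bar w_{ij}=0$ otherwise. For a vector $a$ indexed by free variables, put $\norm a_c^2=\sum_vc_va_v^2$.

\begin{lemma}\label{lem:norm}
Let $\sigma$ be typical. For all $a\in\mathbb R^{F_1}$ and $b\in\mathbb R^{F_2}$,
\[
\sum_{i,j}c_ic_j\psi(w_{ij})\abs{a_ib_j}\le\kappa\norm a_c\norm b_c
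\qquad\text{and}\qquad
\Big|\sum_{i,j}c_ic_j\bar w_{ij}a_ib_j\Big|\le CL^3\norm a_c\norm b_c .
\]
\end{lemma}
\begin{proof}
Typicality for singletons gives $\sum_ic_i\psi(w_{ij})\le\kappa$ for each $j$ and $\sum_jc_j\psi(w_{ij})\le\kappa$ for each $i$. The first claim follows by Cauchy--Schwarz.

For the second, take $p\in[0,1]^{F_2}$ and put $u_i=\sum_j\bar w_{ij}p_j$. Form a random set $D$ by including each $j$ independently with probability $p_j$. The variable $\xi_i=\sum_{j\in D}\bar w_{ij}-u_i$ has mean zero and variance at most $\sum_jp_j\bar w_{ij}^2$. For every outcome,
\[
\psi(u_i)\le2\psi\Big(\sum_{j\in D}w_{ij}\Big)+2\xi_i^2+\#\{j\in D:\abs{w_{ij}}>1\}.
\]
The last two terms have total expectation at most $2\sum_jp_j\psi(w_{ij})$. Multiply by $c_i$, sum over $i$, take expectations and use \eqref{eq:typical}. This gives
\begin{equation}\label{eq:small-u}
\sum_ic_i\psi(u_i)\le4\kappa\norm p_1 .
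\end{equation}
Applied to $p/s$ with $s\ge1$, this shows that $\sum_{i:\abs{u_i}\ge s}c_i\le4\kappa\norm p_1/s$. Since $\abs{u_i}\le n$, integrating over $s$ yields
\begin{equation}\label{eq:large-u}
\sum_{i:\abs{u_i}>1}c_i\abs{u_i}\le4\kappa(1+\log n)\norm p_1\le4\kappa L\norm p_1 .
\end{equation}

Let $Q(a,b)=\sum_{i,j}c_ic_j\bar w_{ij}a_ib_j$. Suppose first that all nonzero entries of $a$ and $b$ lie in $[1/2,1]$. Since typicality is symmetric in the two classes, we may assume that $\norm b_c\le\norm a_c$. Take $p_j=c_jb_j$, so that $\norm p_1\le2\norm b_c^2$. Using Cauchy--Schwarz and \eqref{eq:small-u} where $\abs{u_i}\le1$, and \eqref{eq:large-u} elsewhere,
\[
\abs{Q(a,b)}\le\sum_ic_ia_i\abs{u_i}\le\sqrt{8\kappa}\,\norm a_c\norm b_c+8\kappa L\norm b_c^2\le CL^2\norm a_c\norm b_c .
\]
By homogeneity, the final bound holds for scalar multiples of such vectors, which we call \emph{flat}.

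Finally, let $\norm a_c=\norm b_c=1$. All entries have absolute value at most $e^{L/2}$, because the variables are free. Group the entries of absolute value above $n^{-2}$ by sign and dyadic size. This writes $a=a^0+a^1+\dots+a^m$ with disjoint supports, where $m\le CL$, the vectors $a^1,\dots,a^m$ are flat, and $\norm{a^0}_c\le n^{-3/2}$. Note that $\sum_{l\ge1}\norm{a^l}_c\le\sqrt m$. Decompose $b$ likewise. The pairs of flat vectors contribute at most $CL^3$ to $\abs{Q(a,b)}$. The terms involving $a^0$ or $b^0$ contribute at most $2$, by the trivial bound $\abs{Q(a',b')}\le n\norm{a'}_c\norm{b'}_c$.
\end{proof}

\subsection{Updates Almost Commute}

If two positive semidefinite operators commute, then their product is self-adjoint and positive semidefinite. We show that sums of updates nearly have this property. We stay with the Boolean bipartite case for one more lemma, and write $H_a=\sum_{v\in V_a}(I-T_v)$.

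\begin{lemma}\label{lem:boolean}
There is a self-adjoint operator $R\succeq0$ such that for all $g$ and $h$,
\[
\big|\inner{H_1g,H_2h}-\inner{g,Rh}\big|\le CL^3\abs g_{H_1}\abs h_{H_2}+24\abs{V_1}\abs{V_2}e^{-L}\norm g_\infty\norm h_\infty .
\]
\end{lemma}
\begin{proof}
Extend functions by zero outside $\Omega$ and put $\nabla_vg(\sigma)=g(\sigma^v)-g(\sigma)$. Then $(I-T_v)g=-c_v\nabla_vg$, so
\[
\inner{H_1g,H_2h}=\sum_{i,j}\sum_{\sigma\in\Omega}\pi(\sigma)c_ic_j\,\nabla_ig\,\nabla_jh,
\qquad
\abs g_{H_a}^2=\frac12\sum_{\sigma\in\Omega}\pi(\sigma)\sum_{v\in V_a}c_v(\nabla_vg)^2 .
\]
Let $\pi_0,\pi_i,\pi_j,\pi_{ij}$ be the probabilities of the corners of the square $\{\sigma,\sigma^i,\sigma^j,\sigma^{ij}\}$. If all four are positive and $\abs{w_{ij}}\le1$, put
\[
\rho_{ij}(\sigma)=\frac{\pi_0\pi_i\pi_j\pi_{ij}\,(\pi_0+\pi_i+\pi_j+\pi_{ij})}{(\pi_0+\pi_i)(\pi_0+\pi_j)(\pi_{ij}+\pi_i)(\pi_{ij}+\pi_j)} .
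\]
Otherwise put $\rho_{ij}(\sigma)=0$. The weight $\rho_{ij}$ is the same at all four corners. The sum of $\nabla_ig\,\nabla_jh$ over the four corners equals $(\nabla_i\nabla_jg)(\nabla_i\nabla_jh)$. Therefore
\[
\inner{g,Rh}:=\sum_{i,j}\sum_\sigma\rho_{ij}\,\nabla_ig\,\nabla_jh=\frac14\sum_{i,j}\sum_\sigma\rho_{ij}\,(\nabla_i\nabla_jg)(\nabla_i\nabla_jh)
\]
defines a self-adjoint operator $R\succeq0$.

Terms with $c_ic_j=0$ vanish in both sums. For the others, write $\pi(\sigma)c_ic_j-\rho_{ij}=\pi(\sigma)c_ic_jM_{ij}$. If $\abs{w_{ij}}>1$, then $M_{ij}=1$. If $\abs{w_{ij}}\le1$, then
\[
M_{ij}=\frac{\pi_i\pi_j-\pi_0\pi_{ij}}{(\pi_{ij}+\pi_i)(\pi_{ij}+\pi_j)}=\frac{1-e^{w_{ij}}}{(1+r_ie^{w_{ij}})(1+r_je^{w_{ij}})}.
\]
For $\abs w\le1$ we have $1/(1+r_ve^w)=(1-c_v)/(1-c_v+c_ve^w)=(1-c_v)(1+O(\abs w))$. So in both cases
\begin{equation}\label{eq:M}
\abs{M_{ij}}\le2\qquad\text{and}\qquad\abs{M_{ij}+(1-c_i)(1-c_j)\bar w_{ij}}\le C\psi(w_{ij}).
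\end{equation}

It remains to bound $\sum_\sigma\pi(\sigma)\sum_{i,j}c_ic_jM_{ij}\nabla_ig\,\nabla_jh$. By Lemma~\ref{lem:typical}, the terms where $\sigma$ is not typical, or where $i$ or $j$ is not free, contribute at most $3e^{-L}\cdot8\abs{V_1}\abs{V_2}\norm g_\infty\norm h_\infty$. At a typical $\sigma$, use \eqref{eq:M} and Lemma~\ref{lem:norm}, absorbing the factors $1-c_v$ into the vectors. The sum over free $i$ and $j$ is then at most
\[
CL^3\Big(\sum_ic_i(\nabla_ig)^2\Big)^{1/2}\Big(\sum_jc_j(\nabla_jh)^2\Big)^{1/2}
\]
in absolute value. Average over $\sigma$ and apply Cauchy--Schwarz.
\end{proof}

From now on $\pi$ is a general $k$-partite distribution. We reduce to the Boolean case by comparing the values of a variable two at a time. Identify $S$ with a subset of a vector space $\mathbb G$ over $\mathbb F_2$ with $\abs{\mathbb G}<2q$, and give the unused values probability zero. For $s\in\mathbb G\setminus\{0\}$, let $T_{x,s}$ resample $x$ from its conditional law restricted to $\{\sigma(x),\sigma(x)+s\}$. This is an orthogonal projection. Put
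\[
B_x=\sum_{s\ne0}(I-T_{x,s})\qquad\text{and}\qquad B_J=\sum_{x\in J}B_x\quad\text{for }J\subseteq V .
\]
For $q=2$ this is just $B_x=I-T_x$. In general, $e^{-tB_J}$ is a reversible transition matrix for $t\ge0$, so it does not increase $\norm\cdot_\infty$. Moreover,
\begin{equation}\label{eq:B}
B_xT_x=0\qquad\text{and}\qquad B_x\succeq I-T_x .
\end{equation}
To see the inequality, fix the other variables and let $p$ be the conditional law of $x$. The two quadratic forms are sums of $(g(u)-g(v))^2$ over pairs $\{u,v\}$ in the support of $p$, with weights $p_up_v/(p_u+p_v)$ and $p_up_v$ respectively.

\begin{proposition}\label{prop:commute}
There are numbers $1\le\Lambda\le CqkL^3$ and $0<\beta\le Cq^2n^2e^{-L}$ with the following property. For all disjoint $J,J'\subseteq V$ there is a self-adjoint operator $R\succeq0$ such that for all $g$ and $h$,
\[
\big|\inner{B_Jg,B_{J'}h}-\inner{g,Rh}\big|\le\Lambda\abs g_{B_J}\abs h_{B_{J'}}+\beta\norm g_\infty\norm h_\infty .
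\]
\end{proposition}
\begin{proof}
Write $B_J$ as the sum of the fewer than $2qk$ operators $H_{a,s}=\sum_{x\in J\cap V_a}(I-T_{x,s})$. Likewise write $B_{J'}=\sum H'_{a',s'}$. We treat each pair separately.

Suppose that $a=a'$. Given $V\setminus V_a$, the two operators act on disjoint sets of independent variables. So they commute, and their product is self-adjoint and positive semidefinite.

Suppose that $a\ne a'$. Partition $\mathbb G^V$ into orbits under adding $s$ at variables of $J\cap V_a$ and adding $s'$ at variables of $J'\cap V_{a'}$. Each orbit is a Boolean cube. The law $\pi$ conditioned on an orbit of positive probability is bipartite, because a product measure conditioned on a product event is still a product. On each orbit the two operators act as $H_1$ and $H_2$ of Lemma~\ref{lem:boolean}. Averaging over the orbits, with Cauchy--Schwarz, shows that the conclusion of that lemma holds for $H_{a,s}$ and $H'_{a',s'}$.

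Now sum over all pairs, using $\sum_{a,s}\abs g_{H_{a,s}}\le\sqrt{2qk}\,\abs g_{B_J}$ and the same bound for $h$.
\end{proof}

\subsection{Halving the Scan}\label{sec:halving}

The rest of the proof uses only \eqref{eq:B} and Proposition~\ref{prop:commute}. We assume that $\beta\le1$. For $0<\eta\le1/\Lambda$ and $J\subseteq V$, put
\[
U_J=e^{-\eta B_J}\qquad\text{and}\qquad N_J=N_{\eta B_J}.
\]
Thus $U_J$ runs random updates inside $J$ for a short time. Running them in $J$ and then in $J'$ is almost the same as running them in both sets at once.

\begin{lemma}\label{lem:trotter}
There is an absolute constant $C_1\ge1$ such that, for disjoint $J,J'$ and $\norm g_\infty,\norm h_\infty\le1$,
\[
\big|\inner{h,(U_{J'}U_J-U_{J\cup J'})g}\big|\le C_1\eta\Lambda\,N_{J\cup J'}(g)\,N_{J\cup J'}(h)+C_1\sqrt\beta .
\]
\end{lemma}
\begin{proof}
Put $X=\eta B_J$, $Y=\eta B_{J'}$ and $Z=X+Y$. Let $\norm u_\infty,\norm v_\infty\le1$. The operator $R$ in Proposition~\ref{prop:commute} is positive semidefinite and self-adjoint. These two properties give, respectively,
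\begin{align}
\inner{Xu,Yu}&\ge-\abs u_X\abs u_Y-\beta,\label{eq:curv}\\
\abs{\inner{v,(YX-XY)u}}&\le\eta\Lambda\big(\abs u_X\abs v_Y+\abs v_X\abs u_Y\big)+2\beta\le\eta\Lambda\abs u_Z\abs v_Z+2\beta.\label{eq:comm}
\end{align}

Put $u_r=e^{-rY}u$ and $\phi(r)=(\abs{u_r}_X^2+\beta)^{1/2}$. Then $\phi\phi'=-\inner{Xu_r,Yu_r}$. By \eqref{eq:curv} and Lemma~\ref{lem:energy}, for $0<r\le1$,
\[
\phi'(r)\le\abs{u_r}_Y+\sqrt\beta\le r^{-1/2}N_Y(u)+\sqrt\beta .
\]
Integrate this over $[0,s]$ and add $\abs{u_s}_Y\le s^{-1/2}N_Y(u)$. For $0<s\le1$ we obtain
\begin{equation}\label{eq:smooth}
\abs{e^{-sY}u}_Z\le\abs u_X+3s^{-1/2}N_Y(u)+2\sqrt\beta .
\end{equation}

For $0<s<t<1$, define $g_{s,t}=e^{-sY}e^{-tX}g$ and $h_{s,t}=e^{-(t-s)Y}e^{-(1-t)Z}h$. Both are bounded by $1$. By Lemma~\ref{lem:energy},
\begin{align*}
\abs{e^{-tX}g}_X&\le t^{-1/2}N_X(g),& N_Y(e^{-tX}g)&\le N_Y(g)+N_X(g),\\
\abs{e^{-(1-t)Z}h}_X&\le(1-t)^{-1/2}N_Z(h),& N_Y(e^{-(1-t)Z}h)&\le\sqrt2\,N_Z(h).
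\end{align*}
Since $N_X,N_Y\le\sqrt2N_Z$, inequality \eqref{eq:smooth} gives
\begin{equation}\label{eq:gh}
\abs{g_{s,t}}_Z\le\frac{C}{\sqrt s}\big(N_Z(g)+\sqrt\beta\big),\qquad
\abs{h_{s,t}}_Z\le\Big(\frac{C}{\sqrt{1-t}}+\frac{C}{\sqrt{t-s}}\Big)\big(N_Z(h)+\sqrt\beta\big).
\end{equation}

The derivative in $t$ of $e^{-(1-t)Z}e^{-tY}e^{-tX}$ is $e^{-(1-t)Z}(Xe^{-tY}-e^{-tY}X)e^{-tX}$. Also $Xe^{-tY}-e^{-tY}X=\int_0^te^{-(t-s)Y}(YX-XY)e^{-sY}\,ds$. Hence
\[
\inner{h,(e^{-Y}e^{-X}-e^{-Z})g}=\int_0^1\!\!\int_0^t\inner{h_{s,t},(YX-XY)g_{s,t}}\,ds\,dt .
\]
Insert \eqref{eq:comm} and \eqref{eq:gh}. The singularities are integrable, so the absolute value of the integral is at most $C\eta\Lambda(N_Z(g)+\sqrt\beta)(N_Z(h)+\sqrt\beta)+\beta$. The lemma follows because $\eta\Lambda$, $\beta$, $N_Z(g)$ and $N_Z(h)$ are all at most $1$.
\end{proof}

A scan is assembled from single updates in $\lceil\log_2n\rceil$ rounds of merging adjacent intervals. We choose $\eta$ so small that each round loses only a factor $1+O(1/\log n)$.

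\begin{lemma}\label{lem:halving}
For every systematic scan and every $f$ with $\norm f_\infty\le1$,
\[
\K_H(f)\le C\Lambda^2\log^2n\,\big(\norm f^2-\norm{P_{SS}f}^2\big)+C\Lambda n^3\sqrt\beta .
\]
\end{lemma}
\begin{proof}
Put $d=\lceil\log_2n\rceil$, $\omega=1/(16d)$, $\eta=\omega/(C_1\Lambda)$ and $\zeta=C_1\sqrt\beta$. Number the variables so that $P_{SS}=T_n\cdots T_1$. Let $f_0=f$ and $f_i=T_if_{i-1}$. For an interval $J=(a,b]$ of integers, put $E_J=\norm{f_a}^2-\norm{f_b}^2\ge0$.

We claim that for $0\le\ell\le d$, every nonempty interval $J=(a,b]$ of length at most $2^\ell$ satisfies
\begin{equation}\label{eq:claim}
\inner{f_a,g}-\inner{f_b,U_Jg}\le\alpha_\ell E_J+\theta_\ell N_J(g)^2+\xi_\ell\qquad\text{whenever }\norm g_\infty\le1,
\end{equation}
where
\[
\alpha_\ell=\frac4\eta(1+8\omega)^\ell,\qquad\theta_\ell=\frac18+\ell\omega,\qquad\xi_0=0,\qquad\xi_{\ell+1}=3\xi_\ell+3\zeta .
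\]
These numbers increase with $\ell$, and $\alpha_d\le8/\eta$, $\theta_d\le1/4$ and $\xi_d\le6n^2\zeta$.

Let $J=\{i\}$. By \eqref{eq:B} we have $U_Jf_i=f_i$. So the left side of \eqref{eq:claim} equals
\[
\inner{f_{i-1}-f_i,g}=\inner{f_{i-1}-f_i,(I-T_i)g}\le\sqrt{E_J}\,\norm{(I-T_i)g}.
\]
By Lemma~\ref{lem:energy} and \eqref{eq:B}, $N_J(g)^2\ge\K_{\eta(I-T_i)}(g)\ge\frac\eta2\norm{(I-T_i)g}^2$. The left side is thus at most $\sqrt{2E_J/\eta}\,N_J(g)\le\frac4\eta E_J+\frac18N_J(g)^2$. This settles intervals of length one.

Now let $(a,b]$ have length between $2$ and $2^{\ell+1}$, where $\ell<d$. Split it into nonempty intervals $J=(a,m]$ and $J'=(m,b]$ of length at most $2^\ell$. Write $U$, $N$ and $E$ for the objects attached to $(a,b]$, and put $G=U_{J'}U_J$. Add \eqref{eq:claim} for $J$ and $g$ to \eqref{eq:claim} for $J'$ and $U_Jg$. Both sides telescope, and we get
\[
\inner{f_a,g}-\inner{f_b,Gg}\le\alpha_\ell E+\theta_\ell\big(\norm g^2-\norm{Gg}^2\big)+2\xi_\ell .
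\]
We replace $G$ by $U$ using Lemma~\ref{lem:trotter} twice. Since $N(Ug)\le N(g)$,
\begin{align*}
\norm{Ug}^2-\norm{Gg}^2\le2\inner{Ug,(U-G)g}&\le2\omega N(g)^2+2\zeta,\\
\inner{f_b,(G-U)g}&\le\tfrac\omega2N(g)^2+\tfrac\omega2N(f_b)^2+\zeta .
\end{align*}
Put $\Theta=\alpha_\ell E+2\xi_\ell+2\zeta$. As $\theta_\ell\le1/4$, we obtain
\begin{equation}\label{eq:merged}
\inner{f_a,g}-\inner{f_b,Ug}\le\Theta+(\theta_\ell+\omega)N(g)^2+\tfrac\omega2N(f_b)^2 .
\end{equation}

The last term can be bounded by \eqref{eq:merged} itself. Put $\Phi=N(f_a)^2+\norm{f_b-Uf_a}^2$. By Lemma~\ref{lem:energy}, $N(f_b)\le N(f_a)+\norm{f_b-Uf_a}$, so $N(f_b)^2\le2\Phi$. Expanding the squares gives
\begin{equation}\label{eq:square}
\inner{f_a,f_a}-\inner{f_b,Uf_a}=\tfrac12(E+\Phi).
\end{equation}
Hence \eqref{eq:merged} with $g=f_a$ gives $\frac12\Phi\le\Theta+(\theta_\ell+2\omega)\Phi\le\Theta+\frac38\Phi$, that is, $\Phi\le8\Theta$. So the last term of \eqref{eq:merged} is at most $8\omega\Theta$. Since $(1+8\omega)\Theta\le\alpha_{\ell+1}E+\xi_{\ell+1}$, the claim holds for $\ell+1$.

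Finally, apply \eqref{eq:claim} to the whole scan with $g=f$. By \eqref{eq:square}, $N_V(f)^2\le4\alpha_dE_V+4\xi_d$. By \eqref{eq:B} and Lemma~\ref{lem:energy},
\[
\K_H(f)\le\K_{B_V}(f)\le\frac{\K_{\eta B_V}(f)}{\eta}\le\frac{N_V(f)^2}{\eta}\le\frac{32E_V}{\eta^2}+\frac{24n^2\zeta}{\eta}.
\]
Since $1/\eta\le C\Lambda\log n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
Take $L=C_2\log(nq/\delta)$ with a large absolute constant $C_2$. Since $k\le n$, Proposition~\ref{prop:commute} then gives $\beta\le1$ and makes the last term in Lemma~\ref{lem:halving} at most $\delta$. Moreover $\Lambda^2\log^2n\le Cq^2k^2L^8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following observation twice. Let $P$ be $P_{RU}$ or a scan, and suppose that some $M\ge1$ satisfies
\begin{equation}\label{eq:wpi}
\norm f^2\le2\eps^2+M\big(\norm f^2-\norm{P^*f}^2\big)\qquad\text{for all }f\in\mathcal F .
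\end{equation}
Then $\norm{P^*f}^2-2\eps^2\le(1-1/M)(\norm f^2-2\eps^2)$. Iterating gives $\norm{(P^*)^tf}^2\le2\eps^2+e^{-t/M}$. Hence $T_{warm}(P,2\eps)\le\lceil2M\log(1/\eps)\rceil$.

We prove \eqref{eq:main}. The eigenvalues $\lambda$ of $H$ lie in $[0,n]$ and satisfy
\[
1-\Big(1-\frac\lambda{2n}\Big)^{2n\tau}\le\min\{1,\tau\lambda\}\le\frac{2\tau\lambda}{1+\lambda}.
\]
So every $f\in\mathcal F$ satisfies $\norm f^2\le\norm{P_{RU}^{n\tau}f}^2+2\tau\K_H(f)\le\eps^2+2\tau\K_H(f)$. Apply Theorem~\ref{thm:epoch} to the scan $P_{SS}^*$ with $\delta=\eps^2/(2\tau)$. This gives \eqref{eq:wpi} for $P_{SS}$ with $M=Cq^2k^2\tau\log^8(nq\tau/\eps)$, as required.

For \eqref{eq:converse}, let $t=T_{warm}(P_{SS},\eps)$ and $f\in\mathcal F$. By Lemma~\ref{lem:union}, for every $g$,
\[
\norm f-\eps\le\norm{f-(P_{SS}^*)^tf}\le2\norm{f-g}+\sqrt t\,\abs g_H .
\]
Choosing the $g$ that attains $\K_H(f)$ gives $\norm f^2\le2\eps^2+10t\,\K_H(f)$. Also $\K_H(f)\le\abs f_H^2\le2n(\norm f^2-\norm{P_{RU}f}^2)$. So \eqref{eq:wpi} holds for $P_{RU}$ with $M=20nt$.
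\end{proof}

\begin{remark}
The proof of \eqref{eq:main} treats each epoch separately. The same bound therefore holds if the order changes from epoch to epoch, as long as it is chosen independently of the state of the chain.
\end{remark}

Combining \eqref{eq:main} with \eqref{eq:warm-rel} transfers any spectral gap bound for random updates to all scans.

\begin{corollary}\label{cor:gap}
Let $\pi$ be $k$-partite, let $0<\eps<1/2$, and put $\tau_0=\lceil T_{rel}(P_{RU})/n\rceil$. From any $W$-warm start, every systematic scan is within $\eps$ of $\pi$ in total variation after
\[
Cq^2k^2\,\tau_0\,\log^{10}(nq\tau_0W/\eps)
\]
epochs.
\end{corollary}

\begin{remark}
Warmness is used only to discard atypical configurations and very unlikely flips. Suppose that $\Omega=S^V$ and that all single-variable conditional probabilities are at least $e^{-L}$, where $L\ge4\log n$. On each orbit in Proposition~\ref{prop:commute}, every variable then either is free or has $c_v=0$. By \eqref{eq:additive}, every subset sum of a row or column of $(w_{ij})$ is at most $2L$ in absolute value. So all rows and columns have $\ell_1$ norm at most $4L$. As $\psi(t)\le\abs t$, every configuration is typical. We may thus let $\beta\to0$ in Lemma~\ref{lem:halving}, and obtain a bound on the relaxation time itself:
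\[
T_{rel}(P_{SS})\le Cq^2k^2L^8\,\lceil T_{rel}(P_{RU})/n\rceil .
\]
\end{remark}

\subsection{Tightness}\label{sec:tight}

The next two models are due to \citet{RR16} and \citet{GKZ18}. We check that their slowdowns persist from warm starts. In both, $q=2$ and $\eps=1/10$.

\begin{example}[The factor $k^2$]\label{ex:clique}
Take a uniformly random independent set of the complete graph on $\{1,\dots,k\}$, and add $n-k$ independent fair bits. This distribution is $k$-partite. The clique has $k+1$ states: the empty set, denoted $0$, and the singletons. The operator $T_i$ replaces $f(0)$ and $f(i)$ by their average. So on the clique $H$ is half the Laplacian of a star. Its spectral gap is $1/2$, and hence $\tau=O(1)$.

Scan the clique in the order $1,\dots,k$. Put $\theta=2\pi/(k+1)$ and $u_m=\cos m\theta$ for $-k<m\le0$. Start from $f(i)=u_{i-k}$ and $f(0)=u_0$. The value $u_m$ written by the $m$th update of a clique variable satisfies $u_m=(u_{m-1}+u_{m-k})/2$. Since $\cos(m-k)\theta=\cos(m+1)\theta$, the sequence $\cos m\theta$ satisfies the same recurrence up to an error $\theta^2/2$. By induction, $\abs{u_m-\cos m\theta}\le t\theta^2$ throughout epoch $t$. For large $k$, the function therefore keeps standard deviation at least $1/2$ as long as $t\le1/(10\theta^2)$. Since $(f-\inner{f,1})/2\in\mathcal F$, we get $T_{warm}(P_{SS},2\eps)=\Omega(k^2\tau)$.
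\end{example}

\begin{example}[A logarithmic factor]\label{ex:biclique}
Take a uniformly random independent set of $K_{m,m}$. \citet{GKZ18} show that $T_{rel}(P_{RU})=O(2^m)$, so $\tau=O(2^m/m)$. Let $f$ be $1$ on nonempty subsets of one side, $-1$ on nonempty subsets of the other, and $0$ on $\emptyset$. Each of $f\pm\mathbf 1_{\emptyset}$ depends on only one side. So resampling either side moves $f$ by at most $\sqrt{\pi(\emptyset)}$ in norm. By Lemma~\ref{lem:union}, the layerwise scan satisfies $\norm{f-(P_{SS}^*)^tf}^2\le2t\,\pi(\emptyset)$. Hence $T_{warm}(P_{SS},2\eps)=\Omega(2^m)=\Omega(\tau\log\tau)$.
\end{example}

The factor $n$ in Example~\ref{ex:biclique} is thus the logarithm of an exponential running time. By Theorem~\ref{thm:main}, when $k$, $q$ and $\eps$ are constant, a slowdown of $n^{\Omega(1)}$ from warm starts can occur only if random updates already need $\exp(n^{\Omega(1)})$ steps. This agrees with the contrast between rapid and slow mixing in the experiments of \citet{GKZ18}.

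\section{Multipartite Distributions in Machine Learning}\label{sec:ML}

\subsection{Markov Random Fields}

Let $\pi(\sigma)\propto\prod_F\phi_F(\sigma|_F)$, where $F$ ranges over cliques of a graph $G$ and the factors $\phi_F$ are nonnegative. In a proper colouring of $G$, each factor contains at most one variable of each colour. Hence $\pi$ is $\chi(G)$-partite, and Theorem~\ref{thm:main} applies with $k=\chi(G)$. This covers planar graphs and graphs of bounded degeneracy with $k=O(1)$, whatever their maximum degree.

The theorem also justifies parallel implementations. If the colour classes are scanned one after another, an epoch takes $k$ parallel rounds. Thus $n\tau$ sequential random updates can be replaced by $O(q^2k^3\tau\log^9(nq\tau/\eps))$ rounds.

\subsection{Restricted/Deep Boltzmann Machines}

A Restricted or Deep Boltzmann Machine has $q=k=2$, the classes being the odd and the even layers. Suppose that random updates mix in polynomial time and that the accuracy is inverse polynomial. From a warm start, every scan order then has slowdown $O(\log^9n)$, for all weights and all depths. The bound of \citet{GM24} for a general order is $O(n^2)$. So an implementation may tile, interleave or pipeline the layers as its hardware prefers, provided that each epoch amounts to updating every unit once in some order.

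The same conclusion holds for third-order Boltzmann machines \citep{MH10}, where $k=3$. With skip connections between arbitrary layers, $k$ is at most the number of layers. Connections \emph{within} a layer are different: Example~\ref{ex:clique} is a single layer of mutually inhibiting units.

\section{Concluding Remarks}

We have shown that, from warm starts and over bounded alphabets, the worst slowdown of a systematic scan on $k$-colourable models is $k^2$ up to polylogarithmic factors. We did not optimize the power of the logarithm, and we do not know whether $q^2$ can be replaced by a power of $\log q$. It also remains open whether the bound holds for the relaxation time of every order with no lower bound on the conditional probabilities. That would require control of exponentially rare configurations, about which Lemma~\ref{lem:typical} says nothing.

\end{document}
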